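\documentclass[11pt, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\poly}{\Pi}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
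\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\numberwithin{equation}{section}

\title[The memory of single-pass Lanczos methods]{Rational approximation determines the memory of single-pass block and rational Lanczos methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several implementations of the Lanczos method for matrix functions avoid storing the Krylov basis by means of a rational approximant of the function. We prove a converse. Let $f$ be any real continuous function on a compact set $E \subset \R$, and let $k_f(\eps)$ be the least degree of a real rational function within $\eps$ of $f$ on $E$. For Hermitian matrices with spectrum in $E$ and block size $p \ge 2$, a method that reads the block Lanczos vectors once and reproduces the Lanczos approximation to accuracy $\eps$ must store at least $p(k_f(5\eps)-34)/72$ vectors in the worst case, while $p(k_f(\eps)+1)$ vectors suffice in exact arithmetic. With other absolute constants, the same holds for rational Lanczos with one vector and worst-case poles, which may lie in the spectral interval. In both settings rational Krylov compression is therefore optimal for every function, up to constants in the memory and in the tolerance. We also bound from below the number of bits needed by randomized methods with arbitrary encodings. For polynomial Lanczos with one vector we obtain a partial result, which shows that $\cos(\tau x)$ on $[-1,1]$ requires order $\tau$ vectors at a fixed small tolerance.
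\end{abstract}

\maketitle

\section{Introduction}

Many large-scale computations require the product $f(A)B$, where $A \in \C^{n \times n}$ is Hermitian, $B \in \C^{n \times p}$ has few columns and $f$ is a real function. The Lanczos method, in its polynomial, block or rational form, builds an orthonormal basis $\mat Q_M$ of a Krylov subspace in $M$ steps and returns
\begin{equation}\label{eq:lanczos}
	F_M := \mat Q_M f(\mat T_M) \mat Q_M^H B, \qquad \mat T_M := \mat Q_M^H A \mat Q_M .
\end{equation}
The basis comes from a short recurrence, but the coefficients with which it enters \eqref{eq:lanczos} are known only at the end. The resulting storage problem is surveyed in \cite{GKL,GS,survey}.

One can avoid the problem by generating the basis twice \cite{Borici}, or by restarting \cite{FGS}. The first option doubles the number of products with $A$, and the second in general delays convergence.

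Other methods go through the Lanczos vectors a single time. Multishift conjugate gradients \cite{vdE} and the algorithms of Chen, Greenbaum, Musco and Musco \cite{CGMM} work with a rational approximant of $f$. Casulli and Simunec \cite{CS} use only its poles. Building on the low-rank update formulas of \cite{BCKS}, they periodically compress the basis of a polynomial or rational Lanczos process onto a rational Krylov subspace of the projected matrix. Their technique has since been adapted to Lyapunov equations \cite{CHK} and to eigenvalue problems \cite{CKS}.

In these single-pass methods for $f(A)B$, the number of stored vectors is proportional to the degree of the approximant. It is natural to ask whether this degree is the true cost of the problem. A method could choose what to keep by looking at the Lanczos coefficients, with no reference to rational functions, and it might succeed where no good approximant exists. The published optimality results that we know concern other questions, such as the matrices that admit short recurrences \cite{FM} or the error after a given number of steps \cite{CP}. Converse results for rational approximation are available in the Hankel norm \cite{AAK}, and Hankel operators yield necessary conditions for the decay of the singular values of low-rank updates \cite{AP}. They do not give a bound on memory, because \eqref{eq:lanczos} involves only the first block column of $f(\mat T_M)$.

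In this work we show that rational approximation is necessary. Let $f$ be continuous on a compact set $E \subset \R$, and let $k_f(\eps)$ be the least degree of a real rational function with uniform error at most $\eps$ on $E$. Let $S$ be the least number of stored vectors with which a single-pass method, in the sense of Definition~\ref{def:method}, reproduces \eqref{eq:lanczos} to within $\eps\norm{B}_2$ for all matrices with spectrum in $E$. For the polynomial block Lanczos method with $p \ge 2$ we prove that
\begin{equation}\label{eq:main}
	\frac{p}{72}\,\big(k_f(5\eps) - 34\big) \;\le\; S \;\le\; p\,\big(k_f(\eps)+1\big).
\end{equation}
No smoothness of $f$ and no regularity of $E$ are assumed. The upper bound is essentially that of \cite{CS}, and the lower bound is our main result. We prove a lower bound of the same form for rational Lanczos with $p=1$, for a suitable list of outer poles that may lie in the spectral interval. This is a converse to the error bound in \cite[Proposition~4.2]{CS}, which does not depend on the outer poles.

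These two theorems do not cover polynomial Lanczos with $p=1$, and we do not claim \eqref{eq:main} in that case. There we prove a different lower bound, which has the right order for $\cos(\tau x)$ as $\tau \to \infty$.

The proofs have two parts. We first show that if $f$ is far from the rational functions of degree $2k$, then a Hermitian form built from $O(k)$ values of $f$ is uniformly definite on more than half of its domain. From this form we construct Lanczos runs that have the same coefficients up to a certain step, but whose results require many independent combinations of the vectors seen before that step.

Section~\ref{sec:background} collects known material. Section~\ref{sec:methods} defines single-pass methods and gives the upper bound. The result on Hermitian forms is proved in Section~\ref{sec:alternation}, and the lower bounds are derived and discussed in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} lists some remaining questions.

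\subsection{Notation}

Throughout, $E \subset \R$ is compact and nonempty, $f : E \to \R$ is continuous, and arithmetic is exact. We write $\norm{\cdot}_E$ for the supremum norm on $E$ and $\poly_m$ for the complex polynomials of degree at most $m$. Inner products are antilinear in the first argument. Let $\mathcal R_k$ be the set of quotients $P/D$ of real polynomials in $\poly_k$ such that $D$ has no zeros in $E$. We put
\[
	R_k(f) := \inf_{r \in \mathcal R_k} \norm{f-r}_E, \qquad
	k_f(\eps) := \min\{k : \norm{f-r}_E \le \eps \text{ for some } r \in \mathcal R_k\}.
\]
Thus $k < k_f(\eps)$ implies $R_k(f) \ge \eps$.

\section{Background}\label{sec:background}

We need a few facts on Krylov subspaces, on divided differences and on finite-dimensional geometry.

\subsection{Krylov subspaces}

Let $\theta_1, \theta_2, \ldots \in \C \cup \{\infty\}$ be poles that are not eigenvalues of $A$. Let $q_j$ be the product of the factors $x - \theta_i$ over the finite poles with $i<j$, and set
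\[
	C_j := q_j(A)^{-1}B, \qquad \mat K_j := [C_j \;\; AC_j \;\cdots\; A^{j-1}C_j], \qquad \cV_j := \range(\mat K_j).
\]
The spaces $\cV_j$ are nested and $\cV_1 = \range(B)$. The polynomial case is the one in which all poles are infinite. Step $j$ of the Lanczos process produces a block $Q_j$ with at most $p$ columns, such that $\mat Q_j = [Q_1 \cdots Q_j]$ is an orthonormal basis of $\cV_j$. Linearly dependent vectors are dropped, so the blocks are empty once the space is invariant under $A$. If $\cV_M$ is invariant, then $F_M = f(A)B$.

We use only one property of the orthogonalization procedure: $\mat Q_j$ is the product of $\mat K_j$ and a matrix that, like the block sizes, depends only on the poles and on $\mat K_j^H \mat K_j$. The \emph{projected data} at step $j$ are the block matrices
\[
	\cD_j := \big(\mat Q_j^H B,\;\; \mat Q_j^H A \mat Q_j,\;\; \mat Q_j^H A^2 \mat Q_j\big).
\]
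They contain $\cD_1, \dots, \cD_{j-1}$, and in the polynomial case they amount to the recurrence coefficients of the first $j$ steps. For given poles, $\cD_j$ is determined by the moments
\begin{equation}\label{eq:moments}
	C_j^H A^i C_j, \qquad 0 \le i \le 2j.
\end{equation}

\subsection{References and divided differences}

A \emph{reference} is a set $X = \{x_1 < \dots < x_{2m}\} \subset E$. Let $\omega(x) = \prod_i (x - x_i)$, and let $\chi := \sign \omega'$, which alternates along $X$. Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
	\sum_{x \in X} \frac{h(x)}{\omega'(x)} = 0, \qquad
	\sum_{x \in X} \frac{h(x)}{\omega'(x)(t-x)} = \frac{h(t)}{\omega(t)}
	\qquad (h \in \poly_{2m-2},\; t \in \C \setminus X).
\end{equation}
On the space $\cH$ of complex functions on $X$ we define an inner product and a Hermitian form by
\[
	\langle u, v\rangle_\omega := \sum_{x \in X} \frac{\overline{u(x)}\,v(x)}{|\omega'(x)|}, \qquad
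	H_f(u,v) := \sum_{x \in X} \frac{f(x)\,\overline{u(x)}\,v(x)}{\omega'(x)},
\]
and we regard $\poly_{m-1}$ as a subspace of $\cH$. On this subspace, the two forms make up the eigenvalue problem of the rational Remez algorithm, which goes back to Werner; see \cite[Section~4.1]{FNTB}.

\subsection{Flat vectors}

The following fact is standard in the theory of widths \cite{Pinkus}.

\begin{proposition}\label{prop:flat}
Every $d$-dimensional subspace of $\R^N$ or $\C^N$ contains a vector $\vec v$ with $\norm{\vec v}_\infty \le 1$ and $\norm{\vec v}_2^2 \ge d$.
\end{proposition}
\begin{proof}
Maximize $\norm{\vec v}_2$ in the subspace subject to $\norm{\vec v}_\infty \le 1$. If fewer than $d$ entries of the maximizer had modulus one, some $\vec z \ne 0$ in the subspace would vanish at those entries. For small $\delta$ both vectors $\vec v \pm \delta \vec z$ would be feasible, and one of them would be longer than $\vec v$.
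\end{proof}

\begin{theorem}[Forster \cite{Forster}]\label{thm:forster}
Let $\vec a_1, \dots, \vec a_N \in \R^d$, with $N \ge d$, be such that any $d$ of them are linearly independent. There is an invertible matrix $L \in \R^{d \times d}$ such that
\[
	\sum_{i=1}^N \frac{(L\vec a_i)(L \vec a_i)^T}{\norm{L \vec a_i}_2^2} = \frac{N}{d}\, I .
\]
\end{theorem}

\section{Description of single-pass methods}\label{sec:methods}

A single-pass method sees each block of the basis once and keeps a limited number of linear combinations of what it has seen. Work on the projected data is free.

\begin{definition}\label{def:method}
Fix $f$, $E$, $p$ and the poles. A \emph{single-pass method with memory $S$} starts from $Z_0 = 0$ and computes
\[
	Z_j = [Z_{j-1} \;\; Q_j]\,\Lambda_j \in \C^{n \times S} \quad (1 \le j<M), \qquad Y = [Z_{M-1} \;\; Q_M]\,\Lambda_M \in \C^{n \times p},
\]
where each $\Lambda_j$ is an arbitrary function of $M$ and $\cD_j$. The method is \emph{$\eps$-accurate} if $\norm{Y - F_M}_2 \le \eps \norm{B}_2$ for all $A$, $B$ and $M$ such that the spectra of $A$ and $\mat T_M$ lie in $E$.
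\end{definition}

If $E$ is an interval, the condition on $\mat T_M$ follows from the one on $A$. We do not count the $O(p)$ work vectors of the Lanczos recurrence. Our lower bounds only use runs in which $\cV_M$ is invariant. They therefore apply to any method of this form that approximates $f(A)B$ to within $\eps\norm{B}_2$ on such runs, whatever it returns on the others.

The next statement is essentially \cite[Proposition~4.1]{CS}. We give a short proof that covers blocks and arbitrary outer poles.

\begin{proposition}\label{prop:upper}
For any $p$ and any poles, there is an $\eps$-accurate single-pass method with memory $p(k_f(\eps)+1)$.
\end{proposition}
\begin{proof}
Let $k = k_f(\eps)$ and let $r = P/D \in \mathcal R_k$ satisfy $\norm{f-r}_E \le \eps$. It is enough to compute $Y = \mat Q_M r(\mat T_M)\mat Q_M^H B$. Define
\[
	\cN_j := \{\vec v : A^i \vec v \in \cV_j \text{ for } 0 \le i \le k\}, \qquad \cU_j := D(A)\,\cN_j \subset \cV_j .
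\]
These spaces increase with $j$. Since $\cN_j$ contains the columns of $A^iC_j$ for $i<j-k$ and $D(A)$ is invertible, $\cU_j$ has codimension at most $pk$ in $\cV_j$.

A vector $\mat Q_j \vec a$ lies in $\cN_j$ exactly when $\mat T_j^i \vec a \in \ker(\mat Q_j^H A^2 \mat Q_j - \mat T_j^2)$ for $0 \le i<k$, and in that case $A^i \mat Q_j \vec a = \mat Q_j \mat T_j^i \vec a$ for $i \le k$. So $\cD_j$ determines the coordinates of $\cN_j$ and $\cU_j$. For $\vec v \in \cN_j$ we have
\[
	(D(A)\vec v)^H Y = (P(A) \vec v)^H B,
\]
so $\cD_j$ also determines the coordinates of the orthogonal projection $Y_j$ of $Y$ onto $\cU_j$.

The method stores $Y_j$ and a basis of $\cV_j \ominus \cU_j$. This basis and $Q_{j+1}$ span $\cV_{j+1} \ominus \cU_j$. That space contains the next basis and the columns of $Y_{j+1} - Y_j$, and for $j = M-1$ it contains the columns of $Y - Y_j$.
\end{proof}

When $D(\mat T_j)$ is invertible, the coordinates of $\cV_j \ominus \cU_j$ form a rational Krylov subspace of $\mat T_j$ with denominator $D$. This is the compression used in \cite{CS}.

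\section{An alternation theorem}\label{sec:alternation}

Here we turn the absence of a good rational approximant into a statement on $H_f$. Classical equioscillation identifies one eigenvalue of this form. We need many eigenvalues of the same sign, on a reference whose size is proportional to their number.

\begin{theorem}\label{thm:alternation}
Let $0 < \rho < R_{2k}(f)$. After replacing $f$ with $-f$ if necessary, there are a reference of $2m$ points, with $k+1 \le m \le 2k+1$, and a subspace $\cW \subset \poly_{m-1}$ of dimension $k+1$ such that
\begin{equation}\label{eq:definite}
	H_f(u,u) \ge \rho \norm{u}_\omega^2 \qquad \text{for all } u \in \cW .
\end{equation}
\end{theorem}

The proof approximates $f$ by rational functions with a prescribed Cauchy index. Its last step is the classical Hermite--Hurwitz relation between this index and the signature of a quadratic form \cite[Chapter~XV]{Gantmacher}.

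\begin{proof}
\emph{Step 1: reduction to generic data on a finite set.}
We claim that the error $R_{2k}$ exceeds $\rho$ on some finite subset of $E$. Suppose not, so that $E$ is infinite. Take increasing finite sets $E_i$ whose union is dense in $E$, and approximants $P_i/D_i$ of degree at most $2k$ with error at most $\rho + 1/i$ on $E_i$. Normalizing the coefficients and passing to a subsequence, we obtain real $P, D \in \poly_{2k}$, not both zero, with $|fD - P| \le \rho |D|$ on $E$. Since $E$ is infinite, $D \ne 0$.

If $D$ has $h$ distinct zeros in $E$, they are also zeros of $P$, so $r = P/D$ has degree at most $2k-h$ in lowest terms. By continuity, $|f-r| \le \rho$ on $E$ except at $h$ or fewer isolated points of $E$. A small translation of $r$ moves its poles off these points. We then correct the value at each such point $t$ by adding a term $c\delta/(x-t+\delta)$, whose effect on the rest of $E$ vanishes as $\delta \to 0$. This gives $R_{2k}(f) \le \rho$, a contradiction.

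So we may assume that $E$ is finite. A perturbation of $f$ of size $\gamma$ changes $R_{2k}(f)$ and $H_f(u,u)/\norm{u}_\omega^2$ by at most $\gamma$. It is therefore enough to obtain \eqref{eq:definite} with $R_{2k}(f)$ in place of $\rho$, assuming that the values of $f$ are algebraically independent over the field $\mathbb Q(E)$.

\smallskip
\emph{Step 2: a closed class of approximants.}
For $\operatorname{Im} z > 0$, call $a_z(x) := \arg(z-x) \in (0,\pi)$ a \emph{smooth term}. It increases from $0$ to $\pi$ along $\R$. A \emph{jump} at $t \in \R$ with value $\tau \in (0,\pi)$ is the function equal to $0$ for $x<t$, to $\tau$ at $t$ and to $\pi$ for $x>t$. For $z = t + \delta(\cot\tau + \iu)$ and $\delta \to 0^+$, the difference between $a_z$ and this jump is zero at $t$ and equals
\begin{equation}\label{eq:smoothing}
	\frac{\delta}{t-x} + O(\delta^2) \qquad \text{for } x \ne t,
\end{equation}
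locally uniformly in $\tau$.

Let $\Phi \subset \R^E$ consist of the functions of the form
\[
	\varphi = \text{constant} + (\text{sum of $k$ terms}) - (\text{sum of $k$ terms}),
\]
where each term is smooth or a jump. On the finite set $E$, a limit of smooth terms is a smooth term, a jump or a constant, according to whether $z$ converges in the open half-plane, to a real point or to infinity. (A limiting value $\tau \in \{0,\pi\}$ is obtained by moving the jump slightly off $E$.) A jump to the right of $E$ vanishes on $E$, so constant terms add nothing to $\Phi$. Hence $\Phi$ is the sum of a line and a compact set, and it is closed.

It follows that $\norm{f - \tan\varphi}_E$ attains a minimum $\eps_*$ over the $\varphi \in \Phi$ with values in $(-\pi/2,\pi/2)$. Fix a minimizer $\varphi$. If the same smooth term occurs with both signs, replace both copies with jumps to the right of $E$. The constant and the remaining smooth terms form a continuous function on $\R$,
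\[
	\psi = c + \sum_{i=1}^{\ell_+} a_{z_i} - \sum_{i=1}^{\ell_-} a_{z_i'},
	\quad \text{which is an argument of} \quad
	F(x) := e^{\iu c}\prod_{i=1}^{\ell_+}(z_i - x)\prod_{i=1}^{\ell_-}(\overline{z_i'} - x).
\]
Put $\ell := \ell_+ + \ell_- \le 2k$, and write $F = D + \iu P$ with real polynomials $D$ and $P$. They are coprime, because $F$ has no real zeros and no pair of conjugate zeros.

The same representation shows that the tangent of an element of $\Phi$ without jumps is a real rational function of degree at most $2k$. Such elements are dense in $\Phi$, so $\eps_* \ge R_{2k}(f) > 0$.

Call a point of $E$ \emph{regular} if no jump of $\varphi$ is located there. At regular points $\varphi - \psi$ is a multiple of $\pi$, so $D \ne 0$ and $\tan\varphi = r := P/D$. Let $X$ be the set of regular points at which $|f - r| = \eps_*$, and let $e := \sign(f-r)$ on $X$.

\smallskip
\emph{Step 3: optimality conditions.}
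Let $w \in \poly_{2\ell}$ be real, and let $g$ be one of the functions
\begin{equation}\label{eq:directions}
	\frac{w(x)}{|F(x)|^2}, \qquad \frac{w(x)}{|F(x)|^2} + \frac{\kappa}{t-x},
\end{equation}
where in the second case $\varphi$ contains a jump at $t$ with sign $\kappa = \pm 1$. We claim that $e g > 0$ cannot hold at all points of $X$.

By coprimality, the map $(P_1,D_1) \mapsto DP_1 - PD_1$ on pairs of real polynomials in $\poly_\ell$ has a one-dimensional kernel. So $w = DP_1 - PD_1$ for some such pair. For small $\delta>0$, the polynomial $F + \delta(D_1 + \iu P_1)$ has as many zeros as $F$ in each half-plane, and its argument is $\psi + \delta w/|F|^2 + o(\delta)$. Replace $\psi$ with this argument, and in the second case also smooth the jump as in \eqref{eq:smoothing}. Moreover, at each point of $E$ that is not regular, change the value $\tau$ of one jump by $\pm\sqrt\delta$, so as to move $\varphi$ towards $\arctan f$.

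The new function belongs to $\Phi$. At the points that are not regular, the change of order $\sqrt\delta$ dominates, and the error is less than $\eps_*$. At regular points the change is $\delta g + o(\delta)$. If $eg>0$ on $X$, all errors are less than $\eps_*$ for small $\delta$, which is impossible. This proves the claim.

The first choice in \eqref{eq:directions} shows that $e$ changes sign at least $2\ell+1$ times along $X$. On the other hand, the values $f(x) = r(x) \pm \eps_*$ for $x \in X$ lie in the field generated over $\mathbb Q(E)$ by $\eps_*$ and $2\ell+1$ ratios of coefficients of $P$ and $D$. Algebraic independence gives $|X| \le 2\ell+2$. So $X$ is a reference with $m = \ell+1$, and $e$ alternates on it. Changing the signs of $f$ and $\varphi$ if necessary, we have
\begin{equation}\label{eq:equioscillation}
	f = r + \eps_* \chi \quad \text{on } X .
\end{equation}

Now let $\lambda(g) := \sum_{x \in X} g(x)|F(x)|^2/\omega'(x)$. By \eqref{eq:lagrange} and a dimension count, the functions $w/|F|^2$ fill the kernel of $\lambda$ in $\R^X$. We also have
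\[
	\lambda(\chi) > 0, \qquad \lambda\Big(\frac{\kappa}{t-x}\Big) = \frac{\kappa |F(t)|^2}{\omega(t)} .
\]
If $\kappa\,\omega(t)>0$ for some jump, the second function in \eqref{eq:directions} could be made equal to a positive multiple of $\chi$ on $X$, contrary to the claim. Therefore all the $k - \ell_+$ jumps with positive sign, and none of those with negative sign, lie in
\[
	J := \{t \in \R : \omega(t)<0\} = (x_1,x_2) \cup \dots \cup (x_{2m-1},x_{2m}).
\]

\smallskip
\emph{Step 4: counting negative squares.}
Assume first that $r$ has $\ell$ simple finite poles, so that $r(x) = r(\infty) + \sum_\xi c_\xi/(\xi - x)$. The function $\psi - \arctan r$ is constant between real poles, and it changes by $\pi \sign c_\xi$ at a real pole $\xi$. Its total increment along $\R$ is $\pi(\ell_+ - \ell_-)$. On $X$ it equals $\psi - \varphi$, so by Step~3 its increments over the intervals of $J$ add up to $-\pi(k-\ell_+)$. Hence
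\begin{equation}\label{eq:signature}
	\sum_{\xi \in \R} \sign\big(c_\xi\,\omega(\xi)\big) = (\ell_+ - \ell_-) + 2(k - \ell_+) = 2k - \ell .
\end{equation}
For real $u \in \poly_{m-1}$, formula \eqref{eq:lagrange} gives
\[
	H_r(u,u) = \sum_\xi \frac{c_\xi\, u(\xi)^2}{\omega(\xi)} .
\]
Each pair of conjugate poles contributes a difference of two squares of real linear forms. So $H_r$ is a signed sum of $\ell$ squares, and by \eqref{eq:signature} exactly $\ell-k$ of them are negative. In particular $\ell \ge k$, and at least $m - (\ell-k) = k+1$ eigenvalues of $H_r$ on $\poly_{m-1}$ are nonnegative.

For general $r$, apply this argument to $\psi+\gamma$ and $r_\gamma := \tan(\psi+\gamma)$. For small $\gamma \ne 0$, the function $r_\gamma$ has $\ell$ simple finite poles, and $\psi + \gamma - \arctan r_\gamma = \psi - \arctan r$ on $X$. Letting $\gamma \to 0$ gives the same conclusion on the eigenvalues of $H_r$.

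Finally, \eqref{eq:equioscillation} gives $H_f(u,u) = H_r(u,u) + \eps_* \norm{u}_\omega^2$. We take for $\cW$ the complex span of $k+1$ orthogonal eigenvectors of $H_r$ with nonnegative eigenvalues.
\end{proof}

\section{Lower bounds and comparison with existing algorithms}\label{sec:lower}

All our lower bounds come from inputs that a method cannot tell apart until it has had to discard most of the basis. Arguments of this kind are common in oracle complexity \cite{NY}.

\subsection{Hard families}

\begin{definition}
Fix the poles and two integers $j<M$. Consider a family of inputs $(A,B)$ of bounded size, with the spectrum of $A$ in $E$ and $\norm{B}_2 = 1$. The family is \emph{$(S,\eta)$-hard} if
\begin{enumerate}
	\item[(i)] $\cV_M$ is invariant under $A$ for every member;
	\item[(ii)] $\cD_j$ is the same for all members;
	\item[(iii)] for some unit vector $\vec c \in \C^p$, no subspace of dimension at most $S$ lies within distance $\eta$ of all the vectors $\vec y = \mat Q_j^H f(A) B \vec c$.
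\end{enumerate}
\end{definition}

Hardness is not affected by a change of the sign of $f$.

\begin{proposition}\label{prop:hard}
If an $(S,\eta)$-hard family exists, then no single-pass method with memory at most $S$ is $\eta$-accurate.
\end{proposition}
\begin{proof}
By (ii) we have $Z_j = \mat Q_j K$, with the same matrix $K$ for all members. The later blocks are orthogonal to $\cV_j$, so $\mat Q_j^H Y \vec c \in \range(K)$. If the method were $\eta$-accurate, (i) would give $\norm{\vec y - \mat Q_j^H Y \vec c}_2 \le \eta$ for every member, contrary to (iii).
\end{proof}

\subsection{Block Lanczos}

We can now prove the lower bound in \eqref{eq:main}. The columns of $B$ are arranged in pairs. One column of each pair generates the basis vectors that will be needed. The other decides which combination of them is needed, and it does so without affecting the moments \eqref{eq:moments}.

\begin{theorem}\label{thm:block}
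Let $p \ge 2$, let all poles be infinite and let $\eps>0$. Every $\eps$-accurate single-pass method has memory at least
\[
	\sigma_p(\eps) := \frac{p}{72}\big(k_f(5\eps) - 34\big).
\]
More precisely, an $(S,\eps)$-hard family exists for every integer $0 \le S < \sigma_p(\eps)$.
\end{theorem}
\begin{proof}
Let $p' = \lfloor p/2 \rfloor \ge p/3$, $\sigma = \lceil S/p' \rceil$ and $k = 12\sigma+5$. The assumption on $S$ gives $2k < k_f(5\eps)$. Apply Theorem~\ref{thm:alternation} with $\sqrt{24}\,\eps < \rho < 5\eps$, and set
\[
	j := \lfloor (2m-1)/3 \rfloor, \qquad M := 2m, \qquad \cW' := \cW \cap \poly_{j-1}.
\]
Since $\dim\cW \ge (m+1)/2$, $m - j \le m/3+1$ and $m \ge 12\sigma+6$, we have
\begin{equation}\label{eq:dimension}
	\dim \cW' \ge \frac{m-3}{6} \ge \sigma + \frac{m}{12}.
\end{equation}

Call $v \in \cW'$ admissible if $|v|^2 \le |\omega'|/(2m)$ on $X$. Let $A_0$ be multiplication by $x$ on $\cH \oplus \cH$, and consider the vectors
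\[
	\vec b := \Big(\frac{1}{\norm{1}_\omega},\; 0\Big), \qquad
	\vec b_v := \Big(\chi v,\; \sqrt{|\omega'|/(2m) - |v|^2}\Big).
\]
For $0 \le i \le 2j$ we have
\[
	\langle \vec b_v, A_0^i \vec b_v\rangle = \frac{1}{2m}\sum_{x \in X} x^i, \qquad
	\langle \vec b, A_0^i \vec b_v\rangle = \frac{1}{\norm{1}_\omega}\sum_{x \in X} \frac{x^i v(x)}{\omega'(x)} = 0,
\]
where the last equality follows from \eqref{eq:lagrange} and $3j-1 \le 2m-2$. Thus $\vec b$ and $\vec b_v$ are orthonormal, and their joint moments up to order $2j$ do not depend on $v$.

The members of the family are indexed by tuples $(v_1,\dots,v_{p'})$ of admissible polynomials. The matrix $A$ is the direct sum of $p'$ copies of $A_0$, and $B$ has the two columns $\vec b$ and $\vec b_{v_l}$ in the $l$-th copy. If $p$ is odd, we add one more summand $\cH$ with the column $1/\norm{1}_\omega$. Condition (i) holds because $A$ has $2m$ distinct eigenvalues, and (ii) holds because the moments \eqref{eq:moments} are fixed. Let $\vec c$ have entries $1/\sqrt{p'}$ at the columns $\vec b_{v_l}$ and zeros elsewhere.

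For $U = (u_1,\dots,u_{p'}) \in (\cW')^{p'}$, the vector with component $(u_l,0)$ in the $l$-th copy lies in $\cV_j$. Its coordinate vector $\vec a(U)$ in the basis $\mat Q_j$ depends linearly on $U$, and it is the same for all members. Let $\cL$ be a subspace of dimension at most $S$. By \eqref{eq:dimension}, the tuples with $\vec a(U) \perp \cL$ form a space of dimension at least $p'm/12$. We apply Proposition~\ref{prop:flat} to the values $u_l(x)\sqrt{2m/|\omega'(x)|}$, and we find in this space a tuple $V = (v_l)$ of admissible polynomials with
\[
	\norm{\vec a(V)}_2^2 = \sum_l \norm{v_l}_\omega^2 \ge \frac{1}{2m}\cdot\frac{p'm}{12} = \frac{p'}{24}.
\]
For the member indexed by $V$, inequality \eqref{eq:definite} gives
\[
	\vec a(V)^H \vec y = \frac{1}{\sqrt{p'}}\sum_l H_f(v_l,v_l) \ge \frac{\rho}{\sqrt{p'}}\norm{\vec a(V)}_2^2 \ge \frac{\rho}{\sqrt{24}}\norm{\vec a(V)}_2 .
\]
Since $\vec a(V) \perp \cL$, the distance from $\vec y$ to $\cL$ is at least $\rho/\sqrt{24} > \eps$. This proves (iii), and Proposition~\ref{prop:hard} gives the bound on the memory.
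\end{proof}

Together with Proposition~\ref{prop:upper}, the theorem translates results on rational approximation into results on memory.

\begin{corollary}\label{cor:examples}
Let $p \ge 2$ and let all poles be infinite. For $\eps$ below an absolute constant, the least memory of an $\eps$-accurate single-pass method is, up to absolute constant factors,
\begin{enumerate}
	\item[(a)] $p \log^2(1/\eps)$ for $f(x) = \sqrt x$ on $[0,1]$;
	\item[(b)] $p \log\kappa \,\log(1/\eps)$ for $f(x) = \sign x$ on $[-\kappa,-1] \cup [1,\kappa]$, with $\kappa \ge 2$.
\end{enumerate}
Moreover, if $E$ is an interval, a $0$-accurate method with finite memory exists if and only if $f$ is rational.
\end{corollary}
\begin{proof}
The function $k_f(\eps)$ has order $\log^2(1/\eps)$ in case (a), by Newman's theorem for $|x|$ \cite{Newman} and the substitution $x \mapsto x^2$. It has order $\log\kappa\,\log(1/\eps)$ in case (b), by Zolotarev's solution \cite{Akhiezer,BT}. For the last claim, a $0$-accurate method forces $k_f(\eps)$ to stay bounded as $\eps \to 0$. So $R_k(f) = 0$ for some $k$, and $f$ is rational because best rational approximants on an interval exist. The converse is Proposition~\ref{prop:upper} with $\eps=0$.
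\end{proof}

\subsection{Rational Lanczos}

With a single vector there is no second column in which to hide the choice of the member. We hide it in the spectral weights instead. The poles constructed below include infinity at regular intervals, as the algorithm of \cite{CS} requires.

\begin{theorem}\label{thm:rational}
Let $p=1$ and $\eps>0$. There is a list of poles, depending on $f$, $E$ and $\eps$, for which every $\eps$-accurate single-pass method has memory at least
\[
	\sigma_1(\eps) := \frac{k_f(1300\,\eps)}{6400} - 1 .
\]
More precisely, for these poles an $(S,\eps)$-hard family exists for every integer $0 \le S<\sigma_1(\eps)$. The list is closed under conjugation and every twelfth pole is infinite. The finite poles may lie in the convex hull of $E$.
\end{theorem}
\begin{proof}
It is enough to treat the largest integer $S<\sigma_1(\eps)$, assuming $S \ge 0$. Apply Theorem~\ref{thm:alternation} with $k = 3200(S+1)$ and $1280\,\eps<\rho<1300\,\eps$. Set $d := \lfloor m/12 \rfloor$, $j := m-d$ and $M := 2m$. Since $m > 3200$, we have $2m/d \le 25$.

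\smallskip
\emph{Step 1: the weight.}
Theorem~\ref{thm:forster}, applied to the vectors $(1,x,\dots,x^{d-1})^T$ for $x \in X$, gives a basis of real polynomials $g_1,\dots,g_d$ of $\poly_{d-1}$ with the following property. If $w := \sum_i g_i^2$ and $g_{\vec\gamma} := \sum_i \gamma_i g_i$, then
\begin{equation}\label{eq:isotropy}
	\sum_{x \in X} \frac{|g_{\vec\gamma}(x)|^2}{w(x)} = \frac{2m}{d}\norm{\vec\gamma}_2^2 \qquad (\vec\gamma \in \C^d).
\end{equation}
The polynomial $w$ is positive on $\R$, so $w = |s|^2$ on $\R$ for some $s \in \poly_{d-1}$.

Let $G$ be the operator on $\poly_{m-1}$ such that $H_f(u,v) = \langle Gu, v\rangle_\omega$. By \eqref{eq:definite}, we have $\norm{Gz}_\omega \ge \rho\norm{z}_\omega$ for $z \in \cW$. Define
\[
	\cZ := \cW \cap s\,\poly_{j-1}, \qquad \cY := G\cZ, \qquad \text{so that} \quad \dim\cY \ge m/2 - d .
\]
We denote the orthogonal projection onto $\cY$ by $P_\cY$.

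\smallskip
\emph{Step 2: the poles.}
Give the real polynomials $q \in \poly_{j-d-1}$ the norm $\norm{sq}_\omega$, and let $h_1,\dots,h_{j-d}$ be an orthonormal basis. Consider the quadratic form
\[
	\Psi(q) := \sum_{i=1}^d \norm{P_\cY(g_i q)}_\omega^2 \le \sum_{i=1}^d \norm{g_i q}_\omega^2 = \norm{sq}_\omega^2 .
\]
For any $z \in \poly_{m-1}$, Bessel's inequality gives
\[
	\sum_{i,l} |\langle z, g_i h_l\rangle_\omega|^2 = \sum_{i,l} |\langle z g_i/\bar s,\, s h_l\rangle_\omega|^2 \le \sum_i \norm{z g_i/\bar s}_\omega^2 = \norm{z}_\omega^2 .
\]
The products $g_ih_l$ lie in $\poly_{m-1}$, and their squared norms add up to $j-d$. Letting $z$ run through an orthonormal basis of $\poly_{m-1} \ominus \cY$, we obtain
\[
	\tr\Psi \ge (j-d) - (m - \dim\cY) \ge m/2 - 3d \ge m/4 .
\]
The form $\Psi$ has at most $m$ eigenvalues, all in $[0,1]$, so at least $m/7$ of them exceed $1/8$. In the span of the corresponding eigenvectors, we apply Proposition~\ref{prop:flat} to the values of $q\sqrt{w/|\omega'|}$ on $X$. This gives a real $q$ such that
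\begin{equation}\label{eq:q}
	w q^2 \le |\omega'| \text{ on } X, \qquad \nu^2 := \norm{sq}_\omega^2 > m/8, \qquad \Psi(q) > \nu^2/8 .
\end{equation}
After a small perturbation and rescaling, we may also assume that $q$ has no zeros in $X$.

At most $d$ of the indices $1,\dots,j-1$ are multiples of $12$. We place the roots of $q$ at some of the other indices in this range, and we let all remaining poles be infinite.

\smallskip
\emph{Step 3: the family.}
Let $A$ be multiplication by $x$ on $\cH$. The members are indexed by the real polynomials $v \in \poly_{2d-2}$ with $|v| \le w$ on $X$, and the starting vector is
\[
	\vec b_v := q\,\zeta_v/\nu, \qquad \zeta_v := \sqrt{w + \chi v}.
\]
Since $2j + 2d-2 = 2m-2$, formula \eqref{eq:lagrange} shows that $\langle \zeta_v, A^i\zeta_v\rangle_\omega$ does not depend on $v$ for $i \le 2j$. Hence $\vec b_v$ is a unit vector. As $C_j$ is a fixed multiple of $\zeta_v$, condition (ii) holds. Condition (i) holds because $\dim \cH = M$.

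For $u \in \poly_{j-1}$, the coordinate vector $\vec a(u)$ of $u\zeta_v \in \cV_j$ does not depend on $v$. It has norm $\norm{su}_\omega$, and the vector $\vec y_v = \mat Q_j^H f(A)\vec b_v$ satisfies
\[
	\vec a(u)^H(\vec y_v - \vec y_{-v}) = \frac{2}{\nu}\,H_f(u, qv).
\]
Suppose that (iii) fails for a subspace $\cL$, and let $\cU := \{u \in \poly_{j-1} : \vec a(u) \perp \cL\}$. Then
\[
	|H_f(u,qv)| \le \eps\nu\norm{su}_\omega \qquad \text{for all $u \in \cU$ and all members $v$.}
\]
If $g \in \poly_{d-1}$ and $|g|^2 \le w$ on $X$, then the real and imaginary parts of $\bar s g$ are members. Therefore
\[
	|\langle G(su), qg\rangle_\omega| = |H_f(u, q\bar s g)| \le 2\eps\nu\norm{su}_\omega \qquad (u \in \cU).
\]
The space $\cY' := G(\cZ \cap s\,\cU)$ has codimension at most $S$ in $\cY$. Using $\norm{Gz}_\omega \ge \rho\norm{z}_\omega$ on $\cZ$, we get
\begin{equation}\label{eq:small}
	\norm{P_{\cY'}(qg)}_\omega \le 2\eps\nu/\rho < \nu/640 \qquad \text{whenever } |g|^2 \le w \text{ on } X .
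\end{equation}

\smallskip
\emph{Step 4: the contradiction.}
Define $\Gamma : \C^d \to \poly_{m-1}$ by $\Gamma\vec\gamma := q g_{\vec\gamma}$. By \eqref{eq:isotropy} and \eqref{eq:q}, we have $\norm{\Gamma}_2^2 \le 25$. Since $25S \le m/128 \le \nu^2/16$,
\[
	\beta := \norm{P_{\cY'}\Gamma}_F^2 \ge \Psi(q) - 25S \ge \nu^2/16 .
\]
The squared singular values of $P_{\cY'}\Gamma$ that are below $\beta/(2d)$ add up to at most $\beta/2$. So there are at least $\beta/50$ others. In the span of their right singular vectors, we apply Proposition~\ref{prop:flat} to the values of $g_{\vec\gamma}/\sqrt w$ on $X$. By \eqref{eq:isotropy}, this gives $\vec\gamma$ with $|g_{\vec\gamma}|^2 \le w$ on $X$ and $(2m/d)\norm{\vec\gamma}_2^2 \ge \beta/50$. Then
\[
	\norm{P_{\cY'}(q g_{\vec\gamma})}_\omega^2 \ge \frac{\beta}{2d}\norm{\vec\gamma}_2^2 \ge \frac{\beta^2}{200\,m} \ge \frac{\nu^2}{200 \cdot 256 \cdot 8} = \Big(\frac{\nu}{640}\Big)^2,
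\]
which contradicts \eqref{eq:small}. So the family is hard, and Proposition~\ref{prop:hard} applies.
\end{proof}

\subsection{Polynomial Lanczos with one vector}

In the remaining case we have a bound in terms of polynomial approximation. It is effective when the uniform and the mean square errors are comparable. Let $\mu$ be the Chebyshev probability measure on $[-1,1]$, and let $\norm{\cdot}_\mu$ be the norm of $L^2(\mu)$.

\begin{theorem}\label{thm:single}
Let $p=1$, let all poles be infinite, and let $E = [-1,1]$ and $j \ge 1$. Let $\alpha$ be the uniform distance from $f$ to $\poly_j$, and assume that the distance $\delta$ from $f$ to $\poly_{5j}$ in $L^2(\mu)$ is positive. If $\eps \le \delta^3/(725\,\alpha^2)$, then the memory of every $\eps$-accurate single-pass method satisfies
\[
	S + 1 > \frac{j\,\delta^2}{64\,\alpha^2}.
\]
\end{theorem}
\begin{proof}
Assume that $S+1 \le j\delta^2/(64\alpha^2)$. We construct an $(S,\eps)$-hard family, indexed by the real continuous functions $h$ with $|h| \le 1$ that are orthogonal to $\poly_{2j}$ in $L^2(\mu)$. By Carath\'eodory's theorem, some probability measure on $E$ with at most $M := 3j+1$ atoms agrees with $(1+h)\mu$ on $\poly_{2j} + f\poly_{j-1}$. Let $A$ be the diagonal matrix of its atoms, and let $B$ be the vector of the square roots of its weights. Conditions (i) and (ii) hold.

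Identifying $\cV_j$ with $\poly_{j-1} \subset L^2(\mu)$, we have $\langle u, \vec y_h - \vec y_{-h}\rangle = 2\int \bar u f h\,d\mu$. Given a subspace $\cL$ of dimension at most $S$, it is thus enough to find a real $u \perp \cL$ and a member $h$ such that $\int u f h\,d\mu > \eps\norm{u}_\mu$.

Let $g$ be the difference between $f$ and its best uniform approximant in $\poly_j$, and let $g_*$ be the component of $g$ orthogonal to $\poly_{5j}$. Then $|g| \le \alpha$ and $\norm{g_*}_\mu = \delta$. For real $u \in \poly_{j-1}$, let $\Psi(u)$ be the squared distance in $L^2(\mu)$ from $gu$ to $\poly_{4j}$. Let $u_0,\dots,u_{j-1}$ be the orthonormal Chebyshev polynomials, and let $K := \sum_l u_l^2$. We have $K(\cos t) = j + \sum_{l=1}^{j-1}\cos 2lt$, so $K \le 2j$ and $\norm{K-j}_\mu \le \sqrt j$. Since $g_*u_l \perp \poly_{4j}$, the Cauchy--Schwarz inequality gives
\[
	\sqrt{2j\delta^2 \tr\Psi} \ge \sum_l \int (gu_l)(g_*u_l)\,d\mu = \int g g_* K\,d\mu \ge j\delta^2 - \alpha\delta\sqrt j \ge \frac{j\delta^2}{2}.
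\]
Hence $\tr\Psi \ge j\delta^2/8$. The $j$ eigenvalues of $\Psi$ are at most $\alpha^2$, so at least $j\delta^2/(16\alpha^2)$ of them are at least $\delta^2/16$.

In the span of the corresponding eigenvectors, the $2S$ or fewer real conditions $u \perp \cL$ leave a space of dimension at least $j\delta^2/(32\alpha^2)$. Apply Proposition~\ref{prop:flat} to the values of $u$ at the $2j$ nodes of the Gauss--Chebyshev rule, which is exact for $u^2$. We obtain $u$ with $|u| \le 1$ at the nodes and $\norm{u}_\mu \ge \delta/(8\alpha)$. A polynomial of degree at most $j$ that is bounded by one at $N>j$ Chebyshev nodes is bounded by $1/\cos(\pi j/(2N))$ on $[-1,1]$ \cite{EZ}. So $\norm{u}_E \le \sqrt2$.

Let $V$ be the de la Vall\'ee Poussin operator, which multiplies the $i$-th Chebyshev coefficient by $1$ for $i \le 2j$, by $2 - i/(2j)$ for $2j \le i \le 4j$, and by $0$ for larger $i$. Its norm on continuous functions is at most $3$. Therefore $h := (I-V)(gu)/(4\sqrt2\,\alpha)$ is a member. As $(f-g)u \in \poly_{2j}$, we conclude that
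\[
	\int u f h\,d\mu = \int u g h\,d\mu \ge \frac{\Psi(u)}{4\sqrt2\,\alpha} \ge \frac{\delta^2\norm{u}_\mu^2}{64\sqrt2\,\alpha} \ge \frac{\delta^3}{512\sqrt2\,\alpha^2}\norm{u}_\mu > \eps\norm{u}_\mu . \qedhere
\]
\end{proof}

\begin{corollary}
Let $p=1$, let all poles be infinite, and let $f(x) = \cos(\tau x)$ on $[-1,1]$, with $\tau>0$. Every $10^{-4}$-accurate single-pass method has memory at least $\tau/6400 - 2$.
\end{corollary}
\begin{proof}
We may assume $\tau \ge 6400$. The $i$-th Fourier coefficient of $\cos(\tau\cos t)$ is $\pm J_{|i|}(\tau)$ for even $i$ and zero for odd $i$, and $\norm{f}_\mu^2 = (1+J_0(2\tau))/2$. The Bessel functions satisfy $J_i(\tau)^2 \le 2/(\pi\sqrt{\tau^2-i^2})$ for integers $0 \le i<\tau$ \cite[\S13.74]{Watson}. With $j = \lfloor \tau/25 \rfloor$, this gives
\[
	\delta^2 \ge \frac12 - \frac{1}{2\sqrt{\pi\tau}} - \frac{5j+1}{\tau} \ge \frac14 .
\]
Since $\alpha \le 1$, Theorem~\ref{thm:single} applies and gives $S+1 > j/256$.
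\end{proof}

A polynomial of degree $O(\tau)$ attains this tolerance, so the Lanczos method needs only $O(\tau)$ steps. In the worst case, no single-pass method saves more than a constant factor over storing the whole basis.

\subsection{Arbitrary encodings}

Definition~\ref{def:method} excludes sketching, quantization and other forms of storage, but the same hard families apply to them. An \emph{$L$-bit method} receives $Q_j$ and $\cD_j$ at step $j$ and may perform any randomized computation. It passes $L$ bits on to the next step, and it returns $Y$ at step $M$. The random seed and the projected data are not charged to its memory.

\begin{theorem}\label{thm:bits}
Let $\eta \ge 2\eps > 0$. Take either $p \ge 2$ and infinite poles, or $p=1$ and the poles of Theorem~\ref{thm:rational} for the tolerance $\eta$. Suppose that an $L$-bit method meets the error bound of Definition~\ref{def:method} with probability at least $2/3$ on each input of size $n$. If $n$ is large enough in terms of $f$, $E$, $p$ and $\eta$, then
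\[
	L \ge \frac n4\, \sigma_p(\eta) \log_2\frac{\eta}{\eps}.
\]
\end{theorem}
\begin{proof}
We may assume $\sigma_p(\eta)>0$. Let $h = \lceil \sigma_p(\eta) \rceil$, and take an $(h-1,\eta)$-hard family whose matrices have size at most $n_0$. Let $n \ge \max\{4n_0,12\}$. By (iii), we can choose $h$ members one after the other, so that each $\vec y_i$ is at distance greater than $\eta$ from the span of $\vec y_1,\dots,\vec y_{i-1}$. In particular $h \le n_0$.

Let $\Omega$ be a uniformly random matrix with $n-n_0$ rows and $\dim\cV_j$ orthonormal columns. We embed each member in $\C^n$ by an isometry. It maps $\mat Q_j$ to $\Omega$ in the first $n-n_0$ coordinates, and it maps $\cV_j^\perp$ into the last $n_0$ coordinates in a way that does not depend on $\Omega$. On the rest of $\C^n$, we extend $A$ by one of its eigenvalues times the identity.

The input of the first $j$ steps is now the same for all members, and the later input does not depend on $\Omega$. Let $\vec z_i$ consist of the first $n-n_0$ entries of $Y\vec c$ for the $i$-th member. It is determined by the seed and by the $L$ bits stored after step $j$. If the method succeeds on this member, then
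\begin{equation}\label{eq:success}
	\norm{\Omega\vec y_i - \vec z_i}_2 \le \eps .
\end{equation}
Running all members with the same seed and the same $\Omega$, we see that \eqref{eq:success} holds for at least $h/2$ indices with probability at least $1/3$.

Now fix arbitrary vectors $\vec z_1,\dots,\vec z_h$. Given $\Omega\vec y_1,\dots,\Omega\vec y_{i-1}$, the vector $\Omega\vec y_i$ is uniformly distributed on a sphere of radius greater than $\eta$, in an affine space of complex dimension $N \ge n/2+1$. A uniform unit vector in $\C^N$ lies within $t<1$ of a given complex line with probability $t^{2(N-1)}$. So the conditional probability of \eqref{eq:success} is at most $(\eps/\eta)^n$.

For each seed, we take a union bound over the $2^L$ stored states and the subsets of the indices. This gives
\[
	\tfrac13 \le 2^{L+h}(\eps/\eta)^{nh/2}.
\]
Hence $L \ge \frac{nh}{2}\log_2(\eta/\eps) - h - 2 \ge \frac{nh}{4}\log_2(\eta/\eps)$.
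\end{proof}

For the two functions of Corollary~\ref{cor:examples}, with $p \ge 2$ and small $\eps$, the choice $\eta = \sqrt\eps$ gives order $n\,p\,k_f(\eps)\log(1/\eps)$ bits. Up to a constant, this is the space occupied by the vectors of Proposition~\ref{prop:upper} at $\log_2(1/\eps)$ bits per entry.

\subsection{Comparison with existing algorithms}

The compression method of \cite{CS}, multishift conjugate gradients and the low-memory algorithms of \cite{CGMM} all have the form of Definition~\ref{def:method}. So do variants that select the inner poles adaptively, retain Ritz vectors or truncate singular value decompositions. In the settings of Theorems~\ref{thm:block} and~\ref{thm:rational}, such variants may do better on particular inputs. In the worst case, they improve on a fixed set of optimal inner poles only by constants in the memory and in the tolerance.

Two-pass Lanczos, restarted methods and Chebyshev expansions are not covered, because they apply $A$ to vectors outside a single Lanczos run. The same is true of methods that treat the columns of $B$ in separate runs. In the two settings above, our results show that a method must leave the single-pass framework in order to use substantially less memory than rational approximation allows.

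We have not optimized the constants. The lower bounds describe how the memory grows, and they are too weak numerically to guide the choice of parameters when the degree is a few dozen.

\section{Conclusions}\label{sec:conclusions}

For every real continuous function on a compact real set, the degree of uniform rational approximation determines the worst-case memory of single-pass block Lanczos methods with $p \ge 2$, up to absolute constants in the memory and in the tolerance. The same holds for rational Lanczos with one vector and worst-case poles. In these settings rational Krylov compression is optimal, and a corresponding lower bound in bits holds for arbitrary randomized encodings.

We have not characterized the memory for general $f$ when $p=1$ and the outer poles are prescribed, for instance when they are all infinite or all outside the spectral interval. The best constants in \eqref{eq:main} also remain to be found.

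\begin{thebibliography}{99}

\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov, and M.~G. Kre\u{\i}n, \emph{Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem}, Math. USSR-Sb., 15 (1971), pp.~31--73.

\bibitem{Akhiezer} N.~I. Akhiezer, \emph{Elements of the Theory of Elliptic Functions}, American Mathematical Society, 1990.

\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller, \emph{Functions of operators under perturbations of class $\mathbf S_p$}, arXiv:0908.3623, 2009.

\bibitem{BCKS} B.~Beckermann, A.~Cortinovis, D.~Kressner, and M.~Schweitzer, \emph{Low-rank updates of matrix functions II: Rational Krylov methods}, SIAM J. Numer. Anal., 59 (2021).

\bibitem{BT} B.~Beckermann and A.~Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017).

\bibitem{Borici} A.~Bori\c{c}i, \emph{Fast methods for computing the Neuberger operator}, in Numerical Challenges in Lattice Quantum Chromodynamics, Springer, 2000.

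\bibitem{CHK} A.~A. Casulli, F.~Hrobat, and D.~Kressner, \emph{Lanczos with compression for symmetric matrix Lyapunov equations}, arXiv:2505.22498, 2025.

\bibitem{CKS} A.~A. Casulli, D.~Kressner, and N.~Shao, \emph{Lanczos with compression for symmetric eigenvalue problems}, arXiv:2602.20948, 2026.

\bibitem{CS} A.~A. Casulli and I.~Simunec, \emph{A low-memory Lanczos method with rational Krylov compression for matrix functions}, arXiv:2403.04390, 2024.

\bibitem{CGMM} T.~Chen, A.~Greenbaum, C.~Musco, and C.~Musco, \emph{Low-memory Krylov subspace methods for optimal rational matrix function approximation}, SIAM J. Matrix Anal. Appl., 44 (2023).

\bibitem{CP} T.~Chen and D.~Persson, \emph{Optimal near-optimality bounds for the Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

\bibitem{survey} \emph{Computing the action of matrix functions}, arXiv:2612.30958, 2026.

\bibitem{EZ} H.~Ehlich and K.~Zeller, \emph{Schwankung von Polynomen zwischen Gitterpunkten}, Math. Z., 86 (1964), pp.~41--44.

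\bibitem{FM} V.~Faber and T.~Manteuffel, \emph{Necessary and sufficient conditions for the existence of a conjugate gradient method}, SIAM J. Numer. Anal., 21 (1984), pp.~352--362.

\bibitem{FNTB} S.-I. Filip, Y.~Nakatsukasa, L.~N. Trefethen, and B.~Beckermann, \emph{Rational minimax approximation via adaptive barycentric representations}, arXiv:1705.10132, 2017.

\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci., 65 (2002), pp.~612--625.

\bibitem{FGS} A.~Frommer, S.~G\"uttel, and M.~Schweitzer, \emph{Efficient and stable Arnoldi restarts for matrix functions based on quadrature}, SIAM J. Matrix Anal. Appl., 35 (2014).

\bibitem{Gantmacher} F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2, Chelsea, 1959.

\bibitem{GKL} S.~G\"uttel, D.~Kressner, and K.~Lund, \emph{Limited-memory polynomial methods for large-scale matrix functions}, arXiv:2002.01682, 2020.

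\bibitem{GS} S.~G\"uttel and M.~Schweitzer, \emph{A comparison of limited-memory Krylov methods for Stieltjes functions of Hermitian matrices}, SIAM J. Matrix Anal. Appl., 42 (2021).

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Newman} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964), pp.~11--14.

\bibitem{Pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

\bibitem{vdE} J.~van den Eshof, A.~Frommer, T.~Lippert, K.~Schilling, and H.~A. van der Vorst, \emph{Numerical methods for the QCD overlap operator. I. Sign-function and error bounds}, Comput. Phys. Commun., 146 (2002), pp.~203--224.

\bibitem{Watson} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
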